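# A Short Proof of Two-Fund Separation under Model Mis-Specification

Claude

*Autonomous unpublished manuscript*

Working paper, January 2027

## Abstract

Kim and Boyd extended the two-fund separation theorem to an investor who maximizes worst-case quadratic (mean-variance) utility. They assume convex portfolio constraints, a compact convex set of possible means and positive definite covariances, and an admissible portfolio with positive worst-case mean excess return. Their theorem says that the investor's problem has a solution exactly when the worst-case Sharpe ratio (SR) has a maximizer. The solution is then unique, and it mixes the risk-free asset with the tangency portfolio of a least favorable model. In this paper, we give a short, self-contained proof under the same assumptions. Utility and SR are both expressed through one quadratic function, and the theorem is read off from one inequality for that function. No minimax, duality, or separating hyperplane theorem is invoked. We also recover the minimax theorem for the SR, on which the original proof relies, and the convex problem that yields the least favorable models.

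## 1 Introduction

In the mean-variance theory of Markowitz [11], investors who agree on the return statistics need only two funds: the risk-free asset and the tangency portfolio (TP), which has the largest Sharpe ratio (SR). Risk aversion affects only the proportions in which the two are held. This is Tobin's separation theorem [14].

Since the statistics are never known exactly, many authors replace the single model by a set of models and judge a portfolio by its worst performance over the set; see, *e.g.*, [4, 5, 6, 15]. Kim and Boyd [9] showed that separation survives this change when the set is compact and convex, the portfolio constraints are convex, and some admissible portfolio has positive worst-case mean excess return. The risky fund, when there is one, maximizes the worst-case SR and is the TP of a least favorable model. Pham, Wei, and Zhou [12] prove a related principle in continuous time, for unconstrained portfolios and product or ellipsoidal uncertainty sets.

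The proof in [9] has several parts. The minimax theorem for the SR and the existence of a least favorable model are imported from a companion paper [8]. A saddle point for the utility is obtained from the general minimax theorem for convex/concave functions [3, 13], elementary proofs of which can be found in [1, 10]. Uniqueness is proved by a separate argument. Utility and SR are then connected by a study of tangent lines in the variance-return plane, with a further case for problems that have no solution.

In this paper, we replace all of these parts with the single inequality (12). Its left half is the optimality condition for a concave quadratic function. Its right half takes one displayed calculation, in which a least favorable model is averaged with an arbitrary one. Existence, uniqueness, both minimax equalities, and the formula for the optimal mix all follow from it. The only background needed is that extrema are attained on compact sets, together with routine facts about continuity and quadratic functions.

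The theorem is Kim and Boyd's, and the tools we use are classical. Passing to the cone generated by the admissible portfolios is a standard device in SR maximization [6, 8, 15], and the squared SR is well known to be the maximum of a quadratic. Perturbing a least favorable model along a segment is an old idea in minimax theory; see Karlin [7] and Danskin [2]. The closest general result is that of Verdú and Poor [16], who show that, under convexity and a regularity condition, the best response to a least favorable model is minimax robust. Our contribution is to carry the quadratic error term through this argument. That term supplies the required regularity, gives uniqueness, and identifies the solution of the utility problem with that of the SR problem.

Section 2 fixes notation and treats a known model. Section 3 states the key inequality and the separation theorem. Section 4 contains a small example, and Section 5 our conclusions. The proofs for Section 3 are in Appendix A.

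## 2 Two-fund separation with a known model

There are $n$ risky assets and a risk-free asset with return $\mu_{\rm rf}$. A *model* is a pair $p=(\mu,\Sigma)\in\mathbf{R}^n\times\mathbf{S}^n_{++}$, giving the mean and the positive definite covariance of the risky returns. We write $m=\mu-\mu_{\rm rf}\mathbf{1}$ for the mean excess return, $\|y\|_\Sigma=(y^T\Sigma y)^{1/2}$, and $u_+=\max\{u,0\}$.

The admissible portfolios of risky assets form a nonempty convex set $\mathcal{W}\subseteq\{w\in\mathbf{R}^n \mid \mathbf{1}^Tw=1\}$, which need not be closed or bounded. The investor chooses from

$$\mathcal{X}=\{((1-\theta)w,\theta)\mid w\in\mathcal{W},\ \theta\le 1\},$$

where $\theta$ is the fraction held in the risk-free asset.

### 2.1 Utility and SR

For a risk aversion $\gamma>0$, the quadratic utility of $x=((1-\theta)w,\theta)$ is

$$U(x,p)=\mu_{\rm rf}+(1-\theta)\,m^Tw-\frac{\gamma}{2}(1-\theta)^2\,w^T\Sigma w. \tag{1}$$

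The SR of $w$ and the market price of risk are

$$S(w,p)=\frac{m^Tw}{\|w\|_\Sigma},\qquad S_{\rm mp}(p)=\sup_{w\in\mathcal{W}}S(w,p).$$

A portfolio that attains this supremum is a TP of $p$.

### 2.2 A common quadratic function

Define

$$\mathcal{K}=\{tw\mid t\ge0,\ w\in\mathcal{W}\},\qquad q(y,p)=2m^Ty-y^T\Sigma y. \tag{2}$$

Since $\mathcal{W}$ is convex, $\mathcal{K}$ and its closure $\bar{\mathcal{K}}$ are convex cones. The function $q$ is affine in $p$.

The substitution $y=\gamma(1-\theta)w$ is a bijection from $\mathcal{X}$ onto $\mathcal{K}$, with inverse $x=(y/\gamma,\,1-\mathbf{1}^Ty/\gamma)$. It turns (1) into

$$U(x,p)=\mu_{\rm rf}+\frac{q(y,p)}{2\gamma}. \tag{3}$$

For $w\in\mathcal{W}$, maximizing the parabola $t\mapsto q(tw,p)$ gives

$$\max_{t\ge0}\,q(tw,p)=S(w,p)_+^2, \tag{4}$$

and the maximum is attained at

$$\tau(w,p)=\frac{(m^Tw)_+}{w^T\Sigma w}. \tag{5}$$

### 2.3 Optimal allocation

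The function $q(\cdot,p)$ is continuous and tends to $-\infty$ at infinity, so it has a maximizer $z=z(p)$ on $\bar{\mathcal{K}}$. For any $y$,

$$q(y,p)=q(z,p)-2(\Sigma z-m)^T(y-z)-\|y-z\|_\Sigma^2 .$$

If $y\in\bar{\mathcal{K}}$, the slope of $q(\cdot,p)$ at $z$ in the direction $y-z$ cannot be positive, that is,

$$(\Sigma z-m)^T(y-z)\ge0,\qquad \forall\,y\in\bar{\mathcal{K}}. \tag{6}$$

By (4) and continuity, the maximum value is $S_{\rm mp}(p)_+^2$. These observations prove the following.

**Proposition 1.** *If $S_{\rm mp}(p)>0$, then $q(z(p),p)=S_{\rm mp}(p)^2$, and*

$$q(y,p)+\|y-z(p)\|_\Sigma^2\le S_{\rm mp}(p)^2,\qquad\forall\,y\in\bar{\mathcal{K}}. \tag{7}$$

In particular, the maximizer $z(p)$ is unique. It does not depend on $\gamma$, which by (3) is the classical separation property.

## 3 Two-fund separation with an uncertain model

### 3.1 Worst-case problems

Let $\mathcal{U}\subseteq\mathbf{R}^n\times\mathbf{S}^n_{++}$ be the set of possible models. Throughout this section we make the assumptions of [9]: $\mathcal{U}$ is nonempty, compact, and convex, and some $\bar w\in\mathcal{W}$ satisfies

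$$\inf_{(\mu,\Sigma)\in\mathcal{U}}\bar w^T\mu>\mu_{\rm rf}. \tag{8}$$

Hence $S_{\rm mp}(p)>0$ for every $p\in\mathcal{U}$.

We consider three problems.

- *Worst-case utility maximization.*
$$\text{maximize}\quad U_{\rm wc}(x)=\inf_{p\in\mathcal{U}}U(x,p)\qquad\text{subject to}\quad x\in\mathcal{X}. \tag{9}$$

- *Worst-case SR maximization.*
$$\text{maximize}\quad S_{\rm wc}(w)=\inf_{p\in\mathcal{U}}S(w,p)\qquad\text{subject to}\quad w\in\mathcal{W}. \tag{10}$$

- *Worst-case market price of risk.*
$$\text{minimize}\quad S_{\rm mp}(p)\qquad\text{subject to}\quad p\in\mathcal{U}. \tag{11}$$

A solution of (11) is called a *least favorable model*.

### 3.2 Least favorable models

The following proposition is the heart of the proof.

**Proposition 2** (Key inequality)**.** *A least favorable model exists. Let $p^\star=(\mu^\star,\Sigma^\star)$ be any such model, and put $s=S_{\rm mp}(p^\star)$ and $z^\star=z(p^\star)$. Then $z^\star\neq0$, and*

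$$q(y,p^\star)+\|y-z^\star\|_{\Sigma^\star}^2\;\le\;s^2\;\le\;q(z^\star,p),\qquad\forall\,y\in\bar{\mathcal{K}},\quad\forall\,p\in\mathcal{U}. \tag{12}$$

The proof is in Appendix A.1.

The right half of (12) says that $z^\star$ secures the value $s^2$ in every model. The left half says that every other position falls short of $s^2$ in the model $p^\star$, by at least its squared distance from $z^\star$.

Both $p^\star$ and $z^\star$ can be computed from the convex problem introduced in [8]. Let $\mathcal{W}^\oplus=\{\lambda\in\mathbf{R}^n\mid\lambda^Tw\ge0,\ \forall\,w\in\mathcal{W}\}$.

**Proposition 3** (Convex formulation [8])**.** *The problem*

$$\begin{array}{ll}\text{minimize}&(\mu-\mu_{\rm rf}\mathbf{1}+\lambda)^T\Sigma^{-1}(\mu-\mu_{\rm rf}\mathbf{1}+\lambda)\\ \text{subject to}&(\mu,\Sigma)\in\mathcal{U},\quad\lambda\in\mathcal{W}^\oplus\end{array} \tag{13}$$

*is convex. A triple $(\mu^\star,\Sigma^\star,\lambda^\star)$ solves it if and only if $p^\star=(\mu^\star,\Sigma^\star)$ is least favorable and $z(p^\star)=(\Sigma^\star)^{-1}(\mu^\star-\mu_{\rm rf}\mathbf{1}+\lambda^\star)$.*

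The proof is in Appendix A.2. This proposition is not needed for the separation theorem.

### 3.3 Robust optimal allocation

We can now state the main theorem of [9] (Proposition 5 there), together with the saddle-point results that accompany it.

**Proposition 4** (Robust two-fund separation [8, 9])**.** *Suppose that $\mathcal{U}$ is nonempty, compact, and convex, and that (8) holds. Let $p^\star$, $s$, and $z^\star$ be as in Proposition 2.*

*(a) The two minimax equalities hold:*

$$\sup_{w\in\mathcal{W}}S_{\rm wc}(w)=\min_{p\in\mathcal{U}}\sup_{w\in\mathcal{W}}S(w,p)=s,\qquad \sup_{x\in\mathcal{X}}U_{\rm wc}(x)=\min_{p\in\mathcal{U}}\sup_{x\in\mathcal{X}}U(x,p)=\mu_{\rm rf}+\frac{s^2}{2\gamma}.$$

*(b) The following are equivalent: (9) has a solution; (10) has a solution; $p^\star$ has a TP; $z^\star\in\mathcal{K}$.*

*(c) When these conditions hold, $w^\star=z^\star/\mathbf{1}^Tz^\star$ is the unique solution of (10) and the unique TP of $p^\star$. The unique solution of (9) is $x^\star=((1-\theta^\star)w^\star,\theta^\star)$, where*

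$$\theta^\star=1-\frac{1}{\gamma}\,\frac{w^{\star T}\mu^\star-\mu_{\rm rf}}{w^{\star T}\Sigma^\star w^\star}. \tag{14}$$

*Moreover, for all $w\in\mathcal{W}$, $x\in\mathcal{X}$, and $p\in\mathcal{U}$,*

$$S(w,p^\star)\le S(w^\star,p^\star)\le S(w^\star,p),\qquad U(x,p^\star)\le U(x^\star,p^\star)\le U(x^\star,p). \tag{15}$$

The proof is in Appendix A.3.

Thus all investors who share the set $\mathcal{U}$ hold the same risky fund $w^\star$ when it exists, and $\gamma$ sets only its leverage. In the risk-return plane, (15) describes the robust capital market line $r=\mu_{\rm rf}+s\sigma$ of [9]. No admissible portfolio lies above this line in the model $p^\star$, and no admissible mix of $w^\star$ with the risk-free asset lies below it in any model of $\mathcal{U}$.

## 4 Numerical example

Take $n=2$, $\mu_{\rm rf}=0$, and $\mathcal{W}=\{w\mid\mathbf{1}^Tw=1\}$, so that

$$\mathcal{K}=\{y\mid\mathbf{1}^Ty>0\}\cup\{0\},\qquad\bar{\mathcal{K}}=\{y\mid\mathbf{1}^Ty\ge0\}.$$

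For a fixed vector $a$ with $a_1>0$, let $\mathcal{U}$ consist of the models

$$\mu=\frac{1+u}{2}\,a,\qquad\Sigma=uI,\qquad 1/4\le u\le4.$$

Assumption (8) holds with $\bar w=(1,0)$. The market price of risk is a positive multiple of $(1+u)/(2\sqrt u)$, so $u=1$ is least favorable. Since $q(y,p^\star)=\|a\|_2^2-\|y-a\|_2^2$, the point $z^\star$ is the Euclidean projection of $a$ on $\bar{\mathcal{K}}$.

For $a=(2,1)$ we have $z^\star=a\in\mathcal{K}$, which gives $s=\sqrt5$, $w^\star=(2/3,1/3)$, and $1-\theta^\star=3/\gamma$. For $a=(1,-3)$ we have $z^\star=(2,-2)\notin\mathcal{K}$. Here $s=\sqrt8$, but neither (9) nor (10) has a solution.

The first case also shows the role of convexity. If we keep only the two models $u=1/4$ and $u=4$, then $U_{\rm wc}$ is unchanged, because $U$ is affine in $u$. The optimal leverage is therefore still $3/\gamma$. Both remaining models are least favorable, but (14) would give the leverages $15/(2\gamma)$ and $15/(8\gamma)$.

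## 5 Conclusions

We have proved the robust two-fund separation theorem of Kim and Boyd, under its original assumptions, from the inequality (12). Worst-case utility and worst-case SR lead to the same fund because both problems amount to locating the same point $z^\star$ of a closed cone. They have solutions exactly when that point corresponds to an admissible portfolio. Convexity of the uncertainty set enters the proof of separation once, when two models are averaged.

## A Proofs

### A.1 Proof of Proposition 2

As a supremum of continuous functions, $S_{\rm mp}$ is lower semicontinuous, so it attains its minimum on the compact set $\mathcal{U}$. We have $z^\star\ne0$ because $q(z^\star,p^\star)=s^2>0$. The left half of (12) is (7).

For the right half, fix $p\in\mathcal{U}$. For $k=1,2,\ldots$, let $p_k=(kp^\star+p)/(k+1)\in\mathcal{U}$ and $y_k=z(p_k)$. We use in turn that $p^\star$ is least favorable, that $q$ is affine in the model, and the left half of (12):

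$$(k+1)s^2\le(k+1)\,q(y_k,p_k)=k\,q(y_k,p^\star)+q(y_k,p)\le ks^2-k\|y_k-z^\star\|_{\Sigma^\star}^2+q(y_k,p).$$

That is,

$$s^2+k\|y_k-z^\star\|_{\Sigma^\star}^2\le q(y_k,p).$$

The right side is at most $S_{\rm mp}(p)^2$, which is finite and independent of $k$, so $y_k\to z^\star$. Letting $k\to\infty$ in $s^2\le q(y_k,p)$ gives $s^2\le q(z^\star,p)$. ∎

### A.2 Proof of Proposition 3

Completing the square shows that, for every $y\in\mathbf{R}^n$, the objective of (13) equals

$$q(y,p)+2\lambda^Ty+\|y-\Sigma^{-1}(m+\lambda)\|_\Sigma^2. \tag{16}$$

The objective is therefore the maximum over $y$ of the functions $q(y,p)+2\lambda^Ty$, which are affine in $(p,\lambda)$. So it is convex, as is the feasible set.

Now fix $p\in\mathcal{U}$ and take $y=z=z(p)$ in (16). Every $\lambda\in\mathcal{W}^\oplus$ satisfies $\lambda^Tz\ge0$, so the objective is at least $S_{\rm mp}(p)^2$, and equality requires $\lambda=\Sigma z-m$. This $\lambda$ lies in $\mathcal{W}^\oplus$, by (6) with $y=z+w$ for $w\in\mathcal{W}$. It also satisfies $\lambda^Tz\le0$, by (6) with $y=0$, so it does give equality. Minimizing over $p$ completes the proof. ∎

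### A.3 Proof of Proposition 4

*Utility.* Let $q_{\rm wc}(y)=\min_{p\in\mathcal{U}}q(y,p)$, which is continuous because $\mathcal{U}$ is compact. By (12), $q_{\rm wc}(z^\star)=s^2$, and $q_{\rm wc}(y)<s^2$ at every other point of $\bar{\mathcal{K}}$. Since $\mathcal{K}$ is dense in $\bar{\mathcal{K}}$,

$$\sup_{y\in\mathcal{K}}q_{\rm wc}(y)=s^2. \tag{17}$$

This supremum is attained if and only if $z^\star\in\mathcal{K}$, and then only at $z^\star$. By (3), the same holds for problem (9), whose value is $\mu_{\rm rf}+s^2/(2\gamma)$. By (3) and (4), this is also the value of $\min_p\sup_xU(x,p)$.

*Sharpe ratio.* For $w\in\mathcal{W}$ and $t\ge0$,

$$q_{\rm wc}(tw)\;\le\;S_{\rm wc}(w)_+^2\;\le\;S(w,p^\star)_+^2\;\le\;s^2-\|\tau(w,p^\star)w-z^\star\|_{\Sigma^\star}^2. \tag{18}$$

The first inequality is (4), minimized over $p$. The second holds because $p^\star\in\mathcal{U}$. The third is (4) and (5), followed by the left half of (12). Since $s>0$, (17) and (18) give $\sup_wS_{\rm wc}(w)=s$, which completes (a).

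Suppose that $w$ solves (10) or is a TP of $p^\star$. Then the third term in (18) equals $s^2$, so

$$z^\star=\tau(w,p^\star)\,w. \tag{19}$$

Thus $z^\star\in\mathcal{K}$, and $w=z^\star/\mathbf{1}^Tz^\star$ because $z^\star\neq0$ and $\mathbf{1}^Tw=1$. Conversely, suppose that $z^\star=tw$ with $t\ge0$ and $w\in\mathcal{W}$. Then the first term in (18) equals $s^2$, so $S_{\rm wc}(w)=S(w,p^\star)=s$, and $w$ both solves (10) and is a TP of $p^\star$. This proves (b) and the claims about $w^\star$.

*Optimal mix.* The solution of (9) corresponds to $y=z^\star$. By (19), it is $((1-\theta^\star)w^\star,\theta^\star)$ with $\gamma(1-\theta^\star)=\tau(w^\star,p^\star)>0$, which is (14). Finally, the first chain in (15) restates $S_{\rm mp}(p^\star)=S(w^\star,p^\star)=S_{\rm wc}(w^\star)$, and the second follows from (12) and (3). ∎
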